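# Synchronous Threshold Networks Without Self-Connections Give Nearly Spherical Basins of Linear Radius to Only $n^{o(1)}$ Random Patterns

Claude

*Autonomous unpublished manuscript*

**Abstract**—A simplex memory neural network retrieves one pattern from exactly a Hamming ball and falls silent on every other input. We ask how many independent uniform patterns of length $n$ can share a network that keeps this property approximately, with radius proportional to $n$. The networks are synchronous, with arbitrary real weights and zero diagonal. They may have $o(n)$ auxiliary neurons, whose initial state is arbitrary. For radius $\delta n$ with $0<\delta<1/4$, we show that $n^{o(1)}$ patterns can be stored, with high probability, so that every basin is a ball up to $o(n)$ in radius and all other inputs are silenced. Conversely, for every $c>0$, with high probability no such network gives basins of this shape and of linear radius to $n^c$ patterns, however many steps retrieval takes.

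## 1. INTRODUCTION

A content-addressable memory should recall a pattern from inputs that resemble it, and should not recall it from other inputs. Ma (1997) made both demands exact. His simplex memory neural network (SMNN) sends every state within distance $t$ of a pattern to that pattern, and every other state to the quiescent state. It holds only one pattern, and Ma supposed that the brain gives each pattern its own local network. The question remains whether such separate storage is needed.

Rigorous work on Hopfield (1982) networks has mostly concerned the first demand, namely that a basin contains a large ball (McEliece et al., 1987; Komlós & Paturi, 1988; Hillar & Tran, 2018). The shape of basins was examined numerically by Keeler (1986) and by Storkey and Valabregue (1999). Venkatesh et al. (1990) designed spectral rules to control it. These works concern particular weight matrices. We know of no earlier limit on the roundness of basins that holds for all weights and all retrieval times.

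The purpose of this article is to find that limit for uniform random patterns, radii proportional to the pattern length $n$, and synchronous zero-diagonal networks with few auxiliary neurons. The boundary lies between $n^{o(1)}$ patterns and fixed powers of $n$. It is thus far below the linear number of patterns that can be made stable (Kanter & Sompolinsky, 1987). Section 2 gives the model and the construction. Section 3 proves the impossibility theorem, which is the main result.

## 2. THE MATHEMATICAL MODEL AND A NETWORK WITH ROUND BASINS

A *network* consists of a real zero-diagonal matrix $W$, not necessarily symmetric, and a threshold vector $\theta$. Its neurons take the values 0 and 1 and are updated synchronously. Of these neurons, $n$ are *principal* and carry the patterns, and the others are *auxiliary*. The quiescent state $O$ has all neurons at 0. For a state $X$ and a pattern $U\in\{0,1\}^n$, let $d(X,U)$ be the Hamming distance on the principal neurons.

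**DEFINITION 1.** The *basin* $\mathcal B(U)$ is the set of states whose trajectory reaches a stable state with principal part $U$. The *$t$-neighborhood* of $U$ is $R_t(U)=\{X:d(X,U)\le t\}$.

**DEFINITION 2.** The pattern $U$ is *$(\delta,\varepsilon)$-round* in a network if
$$R_{\delta n}(U)\subseteq \mathcal B(U)\subseteq R_{(\delta+\varepsilon)n}(U).$$

An SMNN has one pattern, no auxiliary neurons and $\varepsilon=0$.

Throughout, $U^1,\dots,U^M$ are independent and uniform. In the proofs we use the bipolar variables $x=2X-1$ and $\xi^\mu=2U^\mu-1$. After a corresponding change of weights and thresholds, one step of the network is
$$F_i(x)=\operatorname{sgn}(w_i\cdot x-\theta_i),\qquad w_{ii}=0,$$
where $\operatorname{sgn}0=-1$. We call $w_i\cdot x-\theta_i$ the *field* of neuron $i$. The *overlap* with pattern $\mu$ is
$$m_\mu(x)=\frac1n\sum_{j=1}^n\xi_j^\mu x_j=1-\frac2n\,d(X,U^\mu).$$
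Unmarked norms are Euclidean norms of vectors and operator norms of matrices.

**THEOREM 1.** *Let $\delta,\varepsilon>0$ and $\delta+\varepsilon<1/4$. There is $c>0$ such that, if $M\le n^c$, then with probability tending to 1 there is a network with at most $3M$ auxiliary neurons in which every $U^\mu$ is $(\delta,\varepsilon)$-round. Every state outside the basins of the patterns evolves to $O$, and every trajectory becomes stable in $O(\log n)$ steps.*

*Proof.* The principal neurons will nearly conserve all overlaps, which gives the auxiliary neurons time to read them. For this we combine dithered thresholds with a truncation of the noise operator (O'Donnell, 2014). The truncation was suggested by finite-rank approximation in $L_p$ spaces (Pełczyński & Rosenthal, 1975).

*The network.* Put
$$\rho=1-2\delta-\varepsilon,\qquad\beta=\varepsilon/10,\qquad\eta=\beta\varepsilon/200,\qquad\beta_0=\eta/4 .$$
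Then $\rho-6\beta>1/2$. Choose $K$ with $\gamma:=(1-\eta)^K\le\beta_0/3$, and let $c=1/(6K)$.

For $r\in\{\pm1\}^M$ let $\chi_S(r)=\prod_{\mu\in S}r^\mu$ and $r^0=1$. The noise operator is defined by $T\chi_S=(1-\eta)^{|S|}\chi_S$. It contracts every $L_p$ norm under the uniform measure. Let $\mathcal P$ be the span of the $\chi_S$ with $|S|\le K$. Its dimension $D$ is at most $n^{1/5}$ for large $n$. Put $r_j=(\xi_j^1,\dots,\xi_j^M)$ and
$$w_{ij}=\frac1n\sum_{|S|\le K}(1-\eta)^{|S|}\chi_S(r_i)\chi_S(r_j)\qquad(i\ne j).$$

There are $M$ auxiliary neurons $A_\mu\in\{0,1\}$, with $A_\mu(t+1)=1$ exactly when $m_\mu(x(t))\ge\rho$. Let $L$ be the power of two in $(M,2M]$. Let $(H_{\mu l})$ consist of $M$ nonconstant rows of the Sylvester–Hadamard matrix of order $L$. There are $L$ further auxiliary neurons $z_l\in\{0,1\}$, with $z_l(t+1)=1$ exactly when $\sum_\mu H_{\mu l}A_\mu(t)>0$. Put
$$y_\mu=\frac1L\sum_lH_{\mu l}(2z_l-1).$$
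Bessel's inequality gives $\|y\|\le1$ in every state. Finally, choose $\vartheta_i$ independently and uniformly in $[-1,1]$, and update the principal neurons by
$$x_i'=\operatorname{sgn}\Big(\sum_{j\ne i}w_{ij}x_j+\beta\, y\cdot r_i-\beta_0-\vartheta_i\Big).\tag{1}$$

*Sampling estimates.* Let $\tau=n^{-1/4}$, and let $[g]$ denote $g$ clipped to $[-1,1]$. With probability tending to 1, for all $g\in\mathcal P$, $0\le\nu\le M$ and $0<|S|\le K+1$,
$$\frac1n\sum_j|g(r_j)|\le \mathbb E|g|+\tau\|g\|_{L_2},\tag{2}$$
$$\Big|\frac1n\sum_jr_j^\nu\operatorname{sgn}(g(r_j)-\vartheta_j)-\mathbb E\,r^\nu[g]\Big|\le\tau,\tag{3}$$
$$\Big|\frac1n\sum_j\chi_S(r_j)\Big|\le\tau.\tag{4}$$
For eqn (2), symmetrization and contraction bound the expected largest deviation on the unit ball of $\mathcal P$ by $4\sqrt{D/n}$. Eqn (3) follows from the inequality of Vapnik and Chervonenkis (1971) for halfspaces in dimension $D+1$, with a union bound over $\nu$. Eqn (4) follows from Hoeffding's inequality. It implies
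$$m_\mu(x)+m_\nu(x)\le1+\tau\qquad(\mu\neq\nu).\tag{5}$$

*One step.* For any state $x$ put
$$\hat x=\sum_{|S|\le K}\Big(\frac1n\sum_jx_j\chi_S(r_j)\Big)\chi_S .$$
By eqn (2), $\langle g,\hat x\rangle\le\mathbb E|g|+\tau\|g\|_{L_2}$ on $\mathcal P$. Here $\mathbb E|g|$ is the support function of the projection onto $\mathcal P$ of $\{h:|h|\le1\}$. Hence there is $h$ with $|h|\le 1$ whose projection is within $\tau$ of $\hat x$ in $L_2$. In particular $m_\nu(x)=\mathbb E\,r^\nu h+O(\tau)$, where $m_0$ denotes the mean of the principal coordinates.

The first sum in eqn (1) is within $D/n$ of $T\hat x(r_i)$. By eqn (3), this discrepancy affects only $O(\tau n)$ neurons. Let $T'$ be $T$ followed by projection onto $\mathcal P$. Then eqn (3) gives
$$m_\nu(x')=\mathbb E\,r^\nu[T'h+\beta\,y\cdot r-\beta_0]+O(\tau).\tag{6}$$
Since $|Th|\le1$ and $\|Th-T'h\|_{L_2}\le\gamma$, it follows that
$$|m_\mu(x')-(1-\eta)m_\mu(x)|\le\beta\|y\|+2\beta_0\qquad(\mu\ge1).\tag{7}$$
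Thus no overlap with a pattern changes by more than $2\beta$ in one step.

Next consider two cases. If $y$ is the unit vector $e_\mu$, put $s=r^\mu$ and $b=\beta/2$. If $y=0$, put $s=-1$ and $b=\beta_0$. Let $f=s-h$ and $R=(T-T')f$, so that $sf=|f|\le 2$. In both cases,
$$1-s[T'h+\beta\,y\cdot r-\beta_0]\le(|Tf|-b/2)_++(|R|-b/2)_+\le(1-b/4)|Tf|+\frac{R^2}{2b}.$$
As $\mathbb ER^2\le2\gamma^2\mathbb E|f|$, the right side has mean at most $(1-b/8)\mathbb E|f|$. Therefore
$$\begin{aligned}1-m_\mu(x')&\le(1-\beta/16)(1-m_\mu(x))+O(\tau)&&\text{if }y=e_\mu,\\ 1+m_0(x')&\le(1-\beta_0/8)(1+m_0(x))+O(\tau)&&\text{if }y=0.\end{aligned}\tag{8}$$

Suppose $y$ stays equal to $e_\mu$, or stays equal to 0. After $O(\log n)$ steps, $x_j=s(r_j)$ for all but $O(\tau n)$ indices. By eqn (4), $\hat x$ is then uniformly within $O(D\tau)=o(1)$ of $s$. The field in eqn (1), multiplied by $s(r_i)$, is therefore at least $b-o(1)$. From the next step on, the principal neurons equal $\xi^\mu$ in the first case and are all silent in the second.

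*The trajectories.* Write $m_\mu(t)=m_\mu(x(t))$. By eqn (5), for every $t\ge0$ we have $y(t+2)=e_\mu$ if $m_\mu(t)\ge\rho$, and $y(t+2)=0$ if there is no such $\mu$.

Suppose $m_\mu(t)\ge\rho$ for some $t\ge2$. Then $m_\mu>1/2$ at times $t-2,\dots,t+2$, so $y\in\{0,e_\mu\}$ at times $t,\dots,t+4$. By eqns (7) and (8), each of these five steps lowers $m_\mu$ by at most $2\eta$. Since $y(t+2)=e_\mu$,
$$m_\mu(t+3)\ge\rho-4\eta+\beta\varepsilon/16-O(\tau)\ge\rho+4\eta .$$
So $m_\mu\ge\rho$ at times $t+3,t+4,t+5$, and by induction at all later times. The network then retrieves $U^\mu$. If there are no such $t$ and $\mu$, then $y=0$ from time 4 on, and the network reaches $O$.

The overlap $m_\mu$ cannot reach $\rho$ at a time $t\ge3$ after being below $\rho$ at the three preceding times. Otherwise $1/2<m_\mu(t-3)<\rho$, so $y(t-1)=0$, and eqn (7) gives $m_\mu(t)<(1-\eta)\rho+2\beta_0<\rho$. In particular the outcome is decided by time 4, which gives the bound on the running time.

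If $d(X,U^\mu)\le\delta n$, then $m_\mu(2)\ge\rho+\varepsilon-4\beta>\rho$, and $U^\mu$ is retrieved. If $d(X,U^\mu)>(\delta+\varepsilon)n$, then $m_\mu<\rho$ at times $0,1,2$, and hence at all times. This completes the proof. ∎

## 3. THE LIMIT ON THE NUMBER OF ROUND BASINS

**THEOREM 2.** *For all $c,\delta_0>0$ there is $\varepsilon>0$ such that the following holds with probability tending to 1 when $M\le e^{\sqrt n}$. In every network with at most $\varepsilon n$ auxiliary neurons, fewer than $n^c$ of the patterns are $(\delta,\varepsilon)$-round for some $\delta\ge\delta_0$. The radius $\delta$ may depend on the pattern.*

The plan is as follows. A round basin forces one step of the network to conserve the overlap on the boundary of the basin. We feed the network boundary states whose errors have a tunable covariance. The output overlap must then be independent of the tuning parameter. When this parameter is continued to large imaginary values, almost every neuron loses its correlation with the pattern. This gives a contradiction.

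The auxiliary notation of the preceding proof is not retained.

### A. Reduction to One Step

We may assume $c\le1/4$. Put $m=\lceil n^{c/2}\rceil$ and $k_n=\lfloor\log\log n\rfloor$.

**LEMMA 1.** *With probability tending to 1, all distances between the patterns lie in $[0.4n,0.6n]$, and the following holds. For every set $I$ of $m$ patterns there is a set $E$ of $O(k_nn^{3/4})$ coordinates such that*
$$\Big|\frac1m\sum_{\mu\in I}\prod_{j\in S}\xi_j^\mu\Big|\le m^{-1/4}\quad\text{whenever }S\cap E=\varnothing,\ 1\le|S|\le k_n+1.\tag{9}$$

*Proof.* The first claim follows from Hoeffding's inequality. Let $q=\lceil n^{3/4}\rceil$. The probability that some $I$ has $q$ disjoint sets violating the inequality is at most
$$M^m\big(2n^{k_n+1}e^{-\sqrt m/2}\big)^q=o(1).$$
Take $E$ to be the union of a maximal disjoint family of violating sets. ∎

Suppose Theorem 2 fails. Then along an infinite sequence of $n$ there are counterexamples with $\varepsilon_n\to0$ whose patterns satisfy Lemma 1. We may assume $\varepsilon_n\ge1/\log n$. Basins are disjoint, so at most one pattern is round with $\delta>1/3$. By pigeonholing and passing to a subsequence, we find sets $I$ of $m$ round patterns whose radii tend uniformly to some $\delta\in[\delta_0,1/3]$. Put $\rho=1-2\delta\in(0,1)$.

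A state belongs to a basin if and only if its successor does. Hence, for some $\varepsilon_n'\to0$ and all $\mu\in I$,
$$\begin{aligned}m_\mu(x)\ge\rho+\varepsilon_n'&\ \Longrightarrow\ m_\mu(F(x))\ge\rho-\varepsilon_n',\\ m_\mu(x)\le\rho-\varepsilon_n'&\ \Longrightarrow\ m_\mu(F(x))\le\rho+\varepsilon_n'.\end{aligned}\tag{10}$$

From now on $\mu$ is uniform in $I$. Add the auxiliary neurons to $E$, so that still $|E|=o(n)$. Let $i\notin E$, and let $g$ depend on at most $k_n$ coordinates outside $E\cup\{i\}$. Expanding $g$ in products of coordinates and using eqn (9), we obtain
$$|\mathbb E_\mu\,\xi_i^\mu g(\xi^\mu)|\le2^{k_n}m^{-1/4}\|g\|_\infty=o(1)\|g\|_\infty.\tag{11}$$

Fix a free ultrafilter on the sequence of $n$. All limits in $n$, and the symbols $o$ and $O$, now refer to it. Let $\Omega$ be the ultraproduct of the sets of neurons outside $E$, with its Loeb probability measure (Loeb, 1975). A point $\omega\in\Omega$ is represented by a sequence $(i_n)$ of neurons. We need two standard facts:

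- For uniformly bounded functions $a_n$, the function $\omega\mapsto\lim a_n(i_n)$ is measurable, and its integral is the limit of the averages of $a_n$.
- Every measurable set agrees, up to a null set, with an ultraproduct of sets of neurons.

We usually omit $n$ and $i_n$ from the notation. A sequence that tends to infinity "slowly" is chosen by the usual diagonal argument.

### B. Decomposition of the Weights

We split each row of weights into a head and a tail, as is common for threshold functions (Servedio, 2007). First we set aside the inputs that are used too heavily, by the splitting argument of Kadec and Pełczyński (1962).

Let $w_i^{(h)}$ be $w_i$ with its $h$ entries of largest modulus replaced by zero. Ties are broken by index. With $0/0=0$, define
$$\pi_j=\sum_{i\notin E}\sum_{h\ge1}2^{-h}\frac{(w_{ij}^{(h)})^2}{\|w_i^{(h)}\|^2}.$$
Then $\sum_j\pi_j\le n$. Let $b_n\to\infty$ so slowly that
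$$\lim_{b\to\infty}\lim_n\frac1n\sum_{j:\,b<\pi_j\le b_n}\pi_j=0 .$$
Put $P=E\cup\{j:\pi_j>b_n\}$, so that $|P|=o(n)$. If $Q$ is disjoint from $P$ and $|Q|=o(n)$, then $\sum_{j\in Q}\pi_j=o(n)$. Consequently, for almost every $\omega$ and every fixed $h\ge1$,
$$\|w^{(h)}1_Q\|=o(1)\,\|w^{(h)}\|.\tag{12}$$

For $j,l\notin P$ and $k\ge1$ let $(\Gamma_k)_{jl}=(\mathbb E_\mu\xi_j^\mu\xi_l^\mu)^k$. Each $\Gamma_k$ is positive semidefinite with unit diagonal. By eqn (9), there is a constant $K$ such that
$$\sup_{k>K}\|\Gamma_k-\mathrm{Id}\|\le n\,m^{-(K+1)/4}=o(1).\tag{13}$$
This is the essential use of the assumption that $m$ is a fixed power of $n$. For vectors supported outside $P$, put
$$|u|_k^2=u^T\Gamma_ku,\qquad\|u\|_*=\|u\|+\sum_{k=1}^K|u|_k .$$
If $u$ has at most $k_n$ nonzero entries, then $|u|_k=(1+o(1))\|u\|$.

For each neuron let $f=w^{(k_n)}1_{P^c}$. If $f\ne0$, rescale its weights and threshold so that $\|f\|_*=1$. Put
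$$D(h)=\sum_j\min\{1,(w_j^{(h)})^2\}.$$
Call $\omega$ *blind* if $f=0$ along the ultrafilter or if $\lim D(0)=\infty$. For any other $\omega$ there is an integer $B\ge1$ with $\|w^{(B)}\|_\infty<1$ and $\|w^{(B)}\|^2\le B$.

Let $\ell_n\le k_n$ tend to infinity so slowly that
$$\int\lim\arctan D(\ell_n)\,d\omega=\inf_h\int\lim\arctan D(h)\,d\omega.$$
Since $D$ is nonincreasing, $\lim D(\ell_n)=\inf_h\lim D(h)$ almost everywhere. After discarding a null set, every non-blind $\omega$ therefore satisfies
$$\lim_{h\to\infty}\lim_n\|w^{(h)}-w^{(\ell_n)}\|=0.\tag{14}$$

The *head* of a neuron is the set of positions of its $\ell_n$ largest weights. Its *tail* is the vector $u=w^{(\ell_n)}1_{P^c}$. For non-blind $\omega$ we have $\|u\|_\infty\to0$ and $\|u\|_*=O(1)$. If $\|u\|\to0$, then $\|u-f\|_*\to0$, so $\|u\|_*\to1$. The non-blind points thus fall into the following measurable classes:

- $\Omega_0$ consists of those with $\lim\|u\|>0$.
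- For $1\le k\le K$, the class $\Omega_k$ consists of those with $\lim\|u\|=0$, $\lim|u|_k>0$, and $\lim|u|_l=0$ for all $l>k$.

### C. A Covariance Adapted to the Network

Call a sequence of symmetric matrices $\Delta$, indexed by $P^c$, *admissible* if it has zero diagonal, $\|\Delta\|=O(1)$ and $\max|\Delta_{jl}|\to0$. Put
$$Z(\Delta)=\{\omega\in\Omega_0:\lim u^T\Delta u\ne0\}.$$

**LEMMA 2.** *The measure of $\Omega_0\setminus Z(\Delta)$ can be made arbitrarily small with $\Delta$ admissible and $\|\Delta\|\le1/2$.*

*Proof.* The norm bound is obtained by scaling. For all but countably many real $s$, we have $Z(\Delta+s\Delta')=Z(\Delta)\cup Z(\Delta')$ up to a null set. Take a sequence of sets $Z(\Delta)$ whose measures approach the supremum. Their union $Z^*$ has measure equal to that supremum and contains every $Z(\Delta)$ up to a null set.

Suppose $\Omega_0\setminus Z^*$ has positive measure. Then it contains, up to a null set, the ultraproduct of sets $\mathcal A$ of neurons of positive density on which
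$$b^{-1}\le\|u_i\|\le b,\qquad\|u_i\|_\infty\le\eta_n\to0,$$
for some constant $b$. It suffices to find symmetric matrices $A'$ of bounded norm such that

(a) for each $\eta>0$, only $o(n)$ entries exceed $\eta$ in modulus;

(b) $\lim\frac1n\sum_{i\in\mathcal A}|u_i^TA'u_i|>0$.

Indeed, by (a) we can set $o(n)$ rows and columns to zero so that all remaining entries are $o(1)$, and then set the diagonal to zero. The result is admissible. By eqn (12), these changes preserve $\lim u^TA'u$ almost everywhere on $\Omega_0$. Then (b) contradicts the choice of $Z^*$.

Let $S=\sum_{i\in\mathcal A}u_iu_i^T$, and let $\Pi_s$ be its spectral projection onto $[0,s]$.

*Case 1: $\sum_{i\in\mathcal A}\|\Pi_su_i\|^2=o(n)$ for every fixed $s$.* Let $s_n\to\infty$ slowly and take $A'=\mathrm{Id}-\Pi_{s_n}$. This projection has rank at most $\operatorname{tr}S/s_n=o(n)$, which gives (a). Property (b) is immediate.

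*Case 2: this fails for some $s$.* With independent random signs $\epsilon_i$, put
$$X=\sum_{i\in\mathcal A}\epsilon_iu_iu_i^T,\qquad A=\Pi_sX\Pi_s .$$
Since $-S\preceq X\preceq S$, we have $\|A\|\le s$. Also $\langle X,A\rangle=\|A\|_F^2\le s^2n$, and its mean $\sum_i\|\Pi_su_i\|^4$ is at least a constant times $n$. Moreover,
$$\mathbb E\max_l|X_{jl}|\le\Big(3\sum_l\Big(\sum_iu_{ij}^2u_{il}^2\Big)^2\Big)^{1/4}\le(3\eta_n^2b^2S_{jj}^2)^{1/4}.$$
As $\operatorname{tr}S=O(n)$, we can fix the signs so that
$$\lim\frac1n\langle X,A\rangle>0,\qquad\sum_j\max_l|X_{jl}|=o(n).\tag{15}$$

It remains to remove the large entries of $A$ while keeping its norm bounded. We use a finite form of the conditional expectation onto an operator subalgebra (Umegaki, 1954).

Let $\mathcal L$ consist of the sequences of symmetric matrices with bounded entries and boundedly many nonzero entries per row. This linear space is closed under taking polynomials. Put
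$$d_0=\inf_{N\in\mathcal L}\lim\|A-N\|_F^2/n.$$
Clipping the eigenvalues of $N$ to $[-s,s]$ does not increase $\|A-N\|_F$, because it is the nearest-point projection onto a convex set containing $A$. Clipping can be approximated uniformly by polynomials on bounded intervals. So for each $r$ there is $N_r\in\mathcal L$ with
$$\|N_r\|\le s+1,\qquad\lim\|A-N_r\|_F^2/n\le d_0+1/r .$$
The entries of $A-N_r$ that exceed a fixed $\eta$ in modulus form a member of $\mathcal L$. By the definition of $d_0$, their squares sum to at most $n/r+o(n)$. By eqn (15), $\langle X,N_r\rangle=o(n)$. Thus $A'=A-N_r$ satisfies (a) and (b) when $r\to\infty$ slowly. ∎

### D. Random Inputs on the Boundary

Fix an admissible $\Delta$ with $\|\Delta\|\le1/2$ and parameters $\boldsymbol\lambda=(\lambda_0,\dots,\lambda_K)\in(-1,1)^{K+1}$. Take independent centered Gaussian vectors $v^0,\dots,v^K$ with covariances
$$\Sigma_0=\mathrm{Id}+\lambda_0\Delta,\qquad\Sigma_k=(1-t_k)\mathrm{Id}+t_k\Gamma_k,\quad t_k=\frac{2+\lambda_k}4\quad(k\ge1).$$
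We call $y^k=\operatorname{sgn}v^k$ the *source* $k$.

Each coordinate outside $P$ receives an independent label. The label is "signal" with probability $\rho$. It is each of "free", $0,\dots,K$ with probability $p=(1-\rho)/(K+2)$. All coordinates in $P$ are free. Set $x_j=\xi_j^\mu$ on signal coordinates and $x_j=y_j^k$ on coordinates labelled $k$. Free coordinates receive independent fair signs. The labels, sources and free signs are independent of one another and of $\mu$. Define
$$\Phi(\omega;\boldsymbol\lambda)=\lim\mathbb E\,[\xi_i^\mu F_i(x)].$$

Put $\alpha=\sqrt{2/\pi}$. The Hermite expansion of the sign function gives
$$\mathbb E\,y^k(y^k)^T=\sum_{r\text{ odd}}a_r\Sigma_k^{\circ r},\qquad a_r\ge0,\quad\sum a_r=1,\quad a_1=\alpha^2,\tag{16}$$
where $\circ r$ denotes the entrywise power. The terms with $r\ge3$ form the covariance of $y^k-\alpha v^k$. We have $\|\Sigma_0^{\circ r}\|\le\|\Sigma_0\|\le2$. For $k\ge1$ we have $\Sigma_k^{\circ r}=(1-t_k^r)\mathrm{Id}+t_k^r\Gamma_{kr}$. Together with eqn (13), this shows that for every $\zeta$ supported outside $P$,
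$$\mathbb E(\zeta\cdot y^k)^2,\quad\mathbb E(\zeta\cdot\xi^\mu)^2,\quad\mathbb E(\zeta\cdot x)^2\quad\text{are }O(\|\zeta\|_*^2).\tag{17}$$

**LEMMA 3.** *Let $\omega\in\Omega_k$ and write $\lambda=\lambda_k$. Let $J$ be the set of coordinates labelled $k$, and let $J'$ be its intersection with the head. For labelings in a set of probability $1-o(1)$ there are numbers $\sigma,a$ and vectors $b_0,b_1\in\mathbb R^{J'}$, not depending on $\mu$ or $\lambda$, with the following properties.*

*(i) For every $\lambda\in[-1,1]$ there is a centered Gaussian pair $(V,G)$ with*
$$\operatorname{Cov}V=\mathrm{Id},\qquad\operatorname{Cov}(V,G)=b_0+\lambda b_1,\qquad\operatorname{Var}G=\sigma^2+\lambda a.\tag{18}$$
*Here $\sigma$ is bounded and $\operatorname{Var}(G\mid V)$ is bounded away from zero.*

*(ii) For each $\lambda\in(-1,1)$, given the labels, the distribution functions of $\sum_{j\in J}w_jx_j$ and $G+\sum_{j\in J'}w_j\operatorname{sgn}V_j$ differ uniformly by $o(1)$.*

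*(iii) The number $a$ tends to a constant, which is nonzero if $k\ge1$ or $\omega\in Z(\Delta)$.*

*Proof.* Write $u_J=u1_J=pu+\zeta$. The coordinates of $\zeta$ are independent and centered.

Let $k\ge1$. For every $l$ we have $\mathbb E|\zeta|_l^2=p(1-p)\|u\|^2\to0$. We may therefore restrict to labelings with $|u_J|_l=p|u|_l+o(1)$ for all $l\le K$. By eqns (13) and (16), $u_J\cdot y^k-\alpha u_J\cdot v^k\to0$ in mean square. Define the parameters by
$$\operatorname{Var}G=\alpha^2t_k|u_J|_k^2,\qquad\operatorname{Cov}(V,G)=\alpha t_k(\Gamma_ku_J)_{J'} .$$
The $J'\times J'$ block of $\Gamma_k$ has norm at most $1+o(1)$, so $\|(\Gamma_ku_J)_{J'}\|\le(1+o(1))|u_J|_k$. Since $1/4\le t_k\le3/4$, this proves (i). Also $a=\alpha^2|u_J|_k^2/4$, which proves (iii).

Let $k=0$. Since $\|u\|_\infty\to0$ and $\Delta$ has zero diagonal, a variance computation lets us restrict to labelings with
$$\|u_J\|^2=p\|u\|^2+o(1),\qquad u_J^T\Delta u_J=p^2u^T\Delta u+o(1).$$
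Define the parameters by
$$\operatorname{Var}G=\|u_J\|^2+\lambda\alpha^2u_J^T\Delta u_J,\qquad\operatorname{Cov}(V,G)=\lambda\alpha(\Delta u_J)_{J'} .$$
Then $\operatorname{Var}(G\mid V)\ge\|u_J\|^2/4$, and (i) and (iii) follow. For $r\ge3$, the absolute row sums of $\Delta^{\circ r}$ are at most $\max|\Delta_{jl}|\to0$. By eqn (16), the displayed moments are therefore those of $(v^0_{J'},u_J\cdot y^0)$ up to $o(1)$.

For asymptotic normality when $k=0$ we use Theorem 2.2 of Chatterjee (2009). Let $v\sim N(0,\Sigma)$, and let $g\in C^2$ with $\mathbb Eg(v)^4<\infty$. The theorem bounds the total variation distance from $g(v)$ to the normal law with the same mean and variance by
$$2\sqrt5\,\|\Sigma\|^{3/2}\big(\mathbb E\|\nabla g\|^4\;\mathbb E\|\nabla^2g\|^4\big)^{1/4}\big/\operatorname{Var}g(v).$$
Approximate $\operatorname{sgn}$ in Gaussian $L_2$ by a smooth odd function $\varphi$ with bounded derivatives. By the Hermite expansion, the mean square error in $u_J\cdot y^0$ is at most $2\|u\|^2\|\operatorname{sgn}-\varphi\|_{L_2}^2$. Any fixed linear combination of $\sum_{j\in J}u_j\varphi(v_j^0)$ and boundedly many coordinates of $v^0$ has bounded gradient, and its Hessian has norm $O(\|u\|_\infty)=o(1)$. Hence $u_J\cdot y^0$ is asymptotically Gaussian jointly with any bounded number of coordinates of $v^0$.

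Now let $k$ be arbitrary, and keep only those coordinates of $J'$ that carry one of the $h$ largest weights. The pairs $(v^k_{J'},u_J\cdot y^k)$ and $(V,G)$ then have the same nondegenerate Gaussian limit. So their probabilities on products of an orthant and a half-line agree uniformly up to $o(1)$. By eqns (14) and (17), the omitted head coordinates contribute arbitrarily little in mean square to either sum when $h$ is large. Since $G$ has a bounded density given $V$, (ii) follows. ∎

**LEMMA 4.** *(i) $\Phi=0$ at blind points.*

*(ii) On $\Omega_k$ with $k\ge1$, $\Phi$ does not depend on $\lambda_0$ or on any $\lambda_l$ with $l>k$.*

*(iii) For every $\boldsymbol\lambda$,*
$$\int_\Omega\Phi(\omega;\boldsymbol\lambda)\,d\omega=\rho.\tag{19}$$

*Proof.* (i) Suppose $f\ne0$. By eqn (17), $f\cdot x$ has bounded second moment. On the other hand, the sum of $\min\{1,(w-f)_j^2\}$ over the free coordinates tends to infinity in probability. For independent fair signs $\epsilon_j$, the Kolmogorov–Rogozin inequality (Esseen, 1968) states that
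$$\sup_z\mathbb P\Big(\Big|\sum\zeta_j\epsilon_j-z\Big|\le1\Big)\le C\Big(\sum\min\{1,\zeta_j^2\}\Big)^{-1/2}.$$
So deleting $f$ changes $F_i(x)$ with probability $o(1)$. This is trivially true if $f=0$. After the deletion, the output depends on $\mu$ through at most $k_n$ coordinates of $\xi^\mu$ outside $P$. Coordinate $i$ is not among them, because $w_{ii}=0$. Eqn (11) gives $\Phi=0$.

(ii) By Lemma 3, the field of a non-blind neuron lies in $[-z,z]$ with limiting probability $O(z)$. A perturbation of the field that is small in probability therefore has a small effect on $\Phi$.

Let $l=0$ or $l>k$. By eqn (16), source $l$ contributes $o(1)$ in probability through the tail. By eqn (14), its contribution through the head involves boundedly many signs, up to an arbitrarily small error. These signs are asymptotically independent and fair for every $\lambda_l$. Given the labels, they are independent of the other contributions. This proves (ii).

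(iii) First we show that $\Phi$ is unchanged if the signal probability $\rho$ is replaced by any sequence $\rho_n\to\rho$. At blind points the proof of (i) still applies. At other points, couple the two labelings independently over the coordinates, so that each label differs with probability $o(1)$. Call the two inputs $x$ and $x'$.

Given $\mu$, the sources and the free signs, the differences $x_j-x_j'$ are independent and have variance $o(1)$. Outside $P$, their mean vector is a combination of $\xi^\mu$, the sources and the free signs, with coefficients $o(1)$. By eqn (17), $w^{(B)}\cdot(x-x')\to0$ in mean square. The $B$ remaining coordinates agree with probability $1-o(1)$. Thus $\Phi$ is unchanged.

Given $\mu$, the covariances between distinct coordinates of $x$ are uniformly $o(1)$. So $m_\mu(x)-\rho_n\to0$ in probability, uniformly in $\mu$ and $\rho_n$. Letting $\rho_n$ tend to $\rho$ slowly from above, eqn (10) gives $\int\Phi\ge\rho$. Letting it tend to $\rho$ slowly from below gives $\int\Phi\le\rho$. ∎

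### E. Continuation to Imaginary Parameters

For a function $g$ holomorphic in the strip $|\operatorname{Re}\lambda|<1$, and for $L\ge1$, define
$$\mathcal M_Lg=\frac1{2L}\int_1^{e^L}\big(g(\mathrm i\tau)+g(-\mathrm i\tau)\big)\frac{d\tau}\tau .$$
This average preserves constants.

**LEMMA 5.** *Let $(V,G)$ be centered Gaussian with the covariance (18) for each $\lambda\in[-1,1]$, where $\sigma^2-\|b_0\|^2=1$. For a bounded measurable real function $H$, put*
$$g_z(\lambda)=\mathbb E_\lambda\operatorname{sgn}(G+H(V)+z).$$
*Then $\|b_1\|\le1$, and $g_z$ extends holomorphically to the strip. On each compact subset it has a bound that depends only on that subset.*

*Under the law with $\lambda=0$, put $Y(y)=G+H(V-yb_1)-ay/2$. For an absolute constant $C$ and every $T>2|z|$,*
$$|\mathcal M_Lg_z|\le C,\tag{20}$$
$$|\mathcal M_Lg_z-\mathcal M_Lg_0|\le C\Big(\frac{1+|z|}L+\frac{|z|}T+\frac1L\int_{1\le|y|\le e^L}\mathbb P(|Y(y)|\le T)\frac{dy}{|y|}\Big).\tag{21}$$

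*Proof.* Replace $G$, $H(V)$ and $a$ by $G-b_0\cdot V$, $H(V)+b_0\cdot V$ and $a-2b_0\cdot b_1$. This leaves $g_z$ and $Y$ unchanged. We may thus assume $b_0=0$ and $\sigma=1$, with $H$ of at most linear growth.

The covariance of $(V,G)$ is now $\mathrm{Id}+\lambda A$, where $A$ has rank at most two. Positivity at $\lambda=\pm1$ gives $\|A\|\le1$, and hence $\|b_1\|\le1$ and $|a|\le1$. In an eigenbasis of $A$, at most two factors of the density depend on $\lambda$. Each is a normal density with variance $1+\lambda\kappa$, where $|\kappa|\le1$. It extends holomorphically to the strip, with $L_1$ norm
$$\big(|1+\lambda\kappa|/\operatorname{Re}(1+\lambda\kappa)\big)^{1/2}.$$
This proves the assertions about the extension.

For real $\lambda$ and $q$, conditioning on $V$ gives
$$\mathbb E_\lambda e^{\mathrm iq(G+H(V))}=e^{-q^2(1+\lambda a-\lambda^2\|b_1\|^2)/2}\;\mathbb E\,e^{\mathrm iqH(V)+\mathrm iq\lambda b_1\cdot V}.$$
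Both sides are holomorphic in $\lambda$. At $\lambda=\mathrm i\tau$, the factor $\exp(-q\tau\, b_1\cdot V-q^2\tau^2\|b_1\|^2/2)$ is the density of a shift of $V$ by $-q\tau b_1$. The right side therefore equals $\mathbb E\,e^{\mathrm iqY(q\tau)}$.

Now use the formula $\operatorname{sgn}s=\frac2\pi\int_0^\infty\sin(qs)\,dq/q$ for $s\ne0$, whose partial integrals are uniformly bounded. It gives
$$g_z(\mathrm i\tau)+g_z(-\mathrm i\tau)=\frac2\pi\sum_\pm\int_0^\infty\mathbb E\sin\big(q(Y(\pm q\tau)+z)\big)\frac{dq}q .$$
The expectations have modulus at most $e^{-q^2/2}$, because $G$ is standard normal and independent of $V$ at $\lambda=0$. They are $O(q)$ near zero, so the integrals converge absolutely. Substituting $y=\pm q\tau$, we obtain
$$\mathcal M_Lg_z=\frac1{\pi L}\int_{\mathbb R}\mathbb E\,\psi_{|y|}(Y(y)+z)\frac{dy}{|y|},\qquad\psi_y(s)=\int_{ye^{-L}}^y\sin(qs)\frac{dq}q .\tag{22}$$
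The kernel satisfies
$$|\psi_y|\le4,\qquad|\psi_y'(s)|\le\min\{y,2/|s|\},\qquad\int_0^\infty|\psi_y(s)|\frac{dy}y\le CL.\tag{23}$$
For the last bound, scale to $s=1$. Then $|\psi_y(1)|$ is at most $y$ on $(0,1)$, at most 4 on $(1,e^L)$, and at most $Ce^L/y$ afterwards.

We split the integral in eqn (22) into three ranges.

(1) The range $|y|>e^L$ contributes $O(1)$ for every $z$, by the bound $e^{-q^2/2}$.

(2) The range $1\le|y|\le e^L$ contributes at most $8L$. When $|Y(y)|>T$, adding $z$ changes the kernel by at most $4|z|/T$. Otherwise it changes the kernel by at most 8.

(3) In the range $|y|<1$, the variable $Y(y)$ arises from $Y(0)$ by shifting a standard Gaussian vector through a distance at most $2|y|$. Their laws are therefore within $O(|y|)$ in total variation. Replacing $Y(y)$ by $Y(0)$ costs $O(1)$, and the resulting integral is $O(L)$ by eqn (23). Since $|\psi_y'|\le y$, adding $z$ changes the contribution of this range by at most $2|z|$.

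These estimates give eqns (20) and (21). ∎

**LEMMA 6.** *Let $\omega\in\Omega_k$, and regard $\Phi$ as a function of $\lambda_k$ with the other parameters fixed. It extends holomorphically to the strip, with the bounds of Lemma 5 on compact subsets, and $|\mathcal M_L\Phi|\le C$. If $k\ge1$ or $\omega\in Z(\Delta)$, then $\mathcal M_L\Phi\to0$ as $L\to\infty$.*

*Proof.* Restrict to the labelings of Lemma 3. Condition on $\mu$, the labels, the free signs and all sources other than $k$. The field is
$$\sum_{j\in J}w_jx_j+z+z_0,\qquad z=\sum_{j\notin J}u_jx_j,$$
where $z_0$ collects the threshold, the inputs in $P$ and the remaining head inputs. Put $H(V)=z_0+\sum_{j\in J'}w_j\operatorname{sgn}V_j$.

To apply Lemma 5 we divide the field by $(\sigma^2-\|b_0\|^2)^{1/2}$. This factor is bounded above and below, and we omit it from the notation. By Lemma 3,
$$\Phi=\lim\mathbb E\,[\xi_i^\mu g_z(\lambda_k)]$$
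for real $\lambda_k$. The functions on the right are holomorphic and locally uniformly bounded in the strip, so they converge locally uniformly there. This gives the extension, and eqn (20) gives $|\mathcal M_L\Phi|\le C$.

The bounded quantity $\mathcal M_Lg_0$ depends on $\mu$ only through head coordinates outside $P\cup\{i\}$. By eqn (11),
$$\mathbb E\,[\xi_i^\mu\mathcal M_Lg_0]=o(1).\tag{24}$$

Suppose now that $\lim a\ne0$. Write
$$Y(y)=z_0+Y_1(y)+Y_2(y)-ay/2 .$$
Here $Y_1$ contains the terms $w_j\operatorname{sgn}(V_j-yb_{1j})$ that belong to the $B$ largest weights. It takes its values in a set of at most $2^B$ numbers that does not depend on $y$. The variable $Y_2$ is $G$ plus the other head terms, and has bounded variance. Since $|\mathbb E\operatorname{sgn}(V_j-s)|\le\min\{1,|s|\}$, we have for each fixed $h\ge B$
$$|\mathbb EY_2(y)|=O\big(h+|y|\,\|w^{(h)}-w^{(\ell_n)}\|\big).$$
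Choose $h$ large, using eqn (14). Chebyshev's inequality then gives $\mathbb P(|Y_2(y)|>|ay|/8)=O(y^{-2})$ for large $|y|$.

If $|Y_2(y)|\le|ay|/8$ and $|Y(y)|\le T\le|ay|/8$, then
$$|ay|/4\le|z_0+Y_1(y)|\le3|ay|/4 .$$
This confines $|y|$ to at most $2^B$ intervals, each of logarithmic length $\log3$. So the integral in eqn (21) is bounded by a constant depending on $\omega$, $\Delta$ and $T$, but not on $L$ or $z_0$.

By eqn (17), $\mathbb Ez^2=O(1)$. Use eqn (21) when $|z|\le\sqrt T$ and eqn (20) otherwise. Together with eqn (24), this gives
$$\limsup_{L\to\infty}|\mathcal M_L\Phi|=O(T^{-1/2})$$
for all large $T$. Letting $T\to\infty$ proves the lemma. ∎

### F. Completion of the Proof of Theorem 2

Put $S_k(\boldsymbol\lambda)=\int_{\Omega_k}\Phi\,d\omega$. By Lemma 4,
$$S_0+S_1+\dots+S_K=\rho\qquad\text{for all }\boldsymbol\lambda.\tag{25}$$
The extensions in Lemma 6 lie in one compact family of holomorphic functions. On that family they depend continuously on their values at real rational points, so they are measurable in $\omega$. Hence $S_k$ extends holomorphically in $\lambda_k$, and $\mathcal M_L$ commutes with the integral over $\Omega_k$.

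First vary $\lambda_0$. By Lemma 4(ii) and eqn (25), $S_0$ is constant for real $\lambda_0$, and hence on the whole strip. So $S_0=\mathcal M_LS_0$. Letting $L\to\infty$ and using Lemma 6 with dominated convergence, we obtain
$$|S_0|\le C\cdot\operatorname{meas}(\Omega_0\setminus Z(\Delta)).$$
At $\lambda_0=0$ the input does not depend on $\Delta$. Since $C$ is absolute, Lemma 2 gives $S_0=0$ at $\lambda_0=0$, for all $\lambda_1,\dots,\lambda_K$.

Keep $\lambda_0=0$ and argue by descending induction on $k=K,\dots,1$. Suppose $S_l$ vanishes identically for every $l>k$. By Lemma 4(ii), the terms $S_1,\dots,S_{k-1}$ do not depend on $\lambda_k$. By eqn (25), neither does $S_k$. Thus $S_k=\mathcal M_LS_k$, which tends to zero by Lemma 6. So $S_k$ vanishes identically.

Every term in eqn (25) is therefore zero, whereas $\rho\ge1/3$. This contradiction proves Theorem 2. ∎

**COROLLARY.** *Fix $0<\delta<1/4$ and let $1\le M=M(n)\le e^{\sqrt n}$. The following are equivalent.*

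*(i) For some $\varepsilon_n\to0$, with probability tending to 1, a network with at most $\varepsilon_nn$ auxiliary neurons makes all $M$ patterns $(\delta,\varepsilon_n)$-round.*

*(ii) $\log M/\log n\to0$.*

*Proof.* If (ii) holds, apply Theorem 1 with $\varepsilon$ tending to zero slowly. If (ii) fails, then $M\ge n^c$ infinitely often for some $c>0$, and Theorem 2 excludes (i). ∎

## 4. THE BIOLOGICAL DISCUSSION

### A. Local and Shared Storage

Within this model, the two theorems show how far the supposal of one network per pattern is forced. If recognition must follow a distance criterion to a fixed relative accuracy, a small power of $n$ patterns can share the same neurons. The exponent must tend to zero as the required accuracy improves. No learning rule avoids this, since Theorem 2 covers all weights and thresholds. Nor does it help to give each of, say, $\sqrt n$ patterns its own detector cell, if those cells may start in any state.

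### B. The Error Correcting Property

For an SMNN, one number describes the whole basin. Now consider a network of our kind in which $n^c$ random patterns each correct $\delta_0n$ errors. By Theorem 2, applied with exponent $c/2$, almost all of these patterns are missed by some input and yet retrieved from another input with about $\varepsilon n$ more errors. Recall must therefore depend on where the errors fall, and not only on how many there are.

## 5. CONCLUSION

For synchronous zero-diagonal networks with $o(n)$ arbitrarily initialized auxiliary neurons, uniform random patterns can all have asymptotically spherical basins of radius $\delta n$, $0<\delta<1/4$, precisely when their number is $n^{o(1)}$. In that range all other inputs can also be silenced.

The constant $\varepsilon$ in Theorem 2 comes from a compactness argument, and we have no numerical value for it. The network of Theorem 1 is not symmetric and uses auxiliary neurons. Self-connections, asynchronous updating, sparse patterns and radii $o(n)$ are not covered by our results.

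## REFERENCES

Chatterjee, S. (2009). Fluctuations of eigenvalues and second order Poincaré inequalities. *Probability Theory and Related Fields*, 143, 1–40.

Esseen, C. G. (1968). On the concentration function of a sum of independent random variables. *Zeitschrift für Wahrscheinlichkeitstheorie und verwandte Gebiete*, 9, 290–308.

Hillar, C. J., & Tran, N. M. (2018). Robust exponential memory in Hopfield networks. *Journal of Mathematical Neuroscience*, 8, 1.

Hopfield, J. J. (1982). Neural networks and physical systems with emergent collective computational abilities. *Proceedings of the National Academy of Sciences USA*, 79, 2554–2558.

Kadec, M. I., & Pełczyński, A. (1962). Bases, lacunary sequences and complemented subspaces in the spaces $L_p$. *Studia Mathematica*, 21, 161–176.

Kanter, I., & Sompolinsky, H. (1987). Associative recall of memory without errors. *Physical Review A*, 35, 380–392.

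Keeler, J. D. (1986). Basins of attraction of neural network models. *AIP Conference Proceedings*, 151, 259–264.

Komlós, J., & Paturi, R. (1988). Convergence results in an associative memory model. *Neural Networks*, 1, 239–250.

Loeb, P. A. (1975). Conversion from nonstandard to standard measure spaces and applications in probability theory. *Transactions of the American Mathematical Society*, 211, 113–122.

Ma, J. (1997). Simplex memory neural networks. *Neural Networks*, 10, 25–29.

McEliece, R. J., Posner, E. C., Rodemich, E. R., & Venkatesh, S. S. (1987). The capacity of the Hopfield associative memory. *IEEE Transactions on Information Theory*, 33, 461–482.

O'Donnell, R. (2014). *Analysis of Boolean functions*. Cambridge University Press.

Pełczyński, A., & Rosenthal, H. P. (1975). Localization techniques in $L^p$ spaces. *Studia Mathematica*, 52, 263–289.

Servedio, R. A. (2007). Every linear threshold function has a low-weight approximator. *Computational Complexity*, 16, 180–209.

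Storkey, A. J., & Valabregue, R. (1999). The basins of attraction of a new Hopfield learning rule. *Neural Networks*, 12, 869–876.

Umegaki, H. (1954). Conditional expectation in an operator algebra. *Tôhoku Mathematical Journal*, 6, 177–181.

Vapnik, V. N., & Chervonenkis, A. Ya. (1971). On the uniform convergence of relative frequencies of events to their probabilities. *Theory of Probability and Its Applications*, 16, 264–280.

Venkatesh, S. S., Pancha, G., Psaltis, D., & Sirat, G. (1990). Shaping attraction basins in neural networks. *Neural Networks*, 3, 613–623.
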